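# On Additional Variables in Conic Formulations of Indicator Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex hull of a disjunction of $k$ compact convex sets in $\mathbb R^n$, with one indicator variable per term, can be formulated with $(k-1)n$ additional variables. For polytopes, and in some nonlinear special cases, these variables can be traded for a larger number of constraints. We show that in the worst case a constant fraction of them must stay. This holds for exact formulations with any finite number of linear matrix inequalities of any order, convex polynomial inequalities of any degree, and second-order, exponential or power cone constraints.

For all $k,n\ge2$, an explicit disjunction of convex quadratic constraints needs at least $(k-1)\lfloor n/2\rfloor/8$ additional variables. For even $n$, a disjunction of isotone delay constraints with generic real coefficients needs exactly $(k-1)n/2$. Moreover, if the terms have smooth, positively curved boundaries, then a formulation in the original space exists if and only if they are homothetic.

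## 1. Introduction

Many optimization models select one of several convex regions by means of binary variables. The basic building block is

$$[z_j=1]\implies[x\in S_j]\quad(j=1,\dots,k),\qquad \sum_{j=1}^k z_j=1,\qquad z\in\{0,1\}^k, \tag{1}$$

where $S_1,\dots,S_k\subset\mathbb R^n$ are non-empty, compact and convex. Its tightest convex relaxation is

$$\Gamma=\operatorname{conv}\bigcup_{j=1}^k\big(S_j\times\{e_j\}\big).$$

Disjunctive programming [2,5] describes $\Gamma$ with one copy of $x$ per term, which leads to large nonlinear programs. Bonami, Lodi, Tramontani and Wiese [3] ask when the copies can be projected out. They review and extend cases in which this is possible, if necessary with exponentially many constraints.

For polytopes, Fourier–Motzkin elimination always removes the copies, so a lower bound on the number of variables must limit the number of constraints. We show that nonlinear terms behave differently.

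*Paper Contribution.* We work with *conic formulations*, a class defined in Section 2.2 that contains all the constraints listed in the abstract. There is no limit on their number, order, degree or real coefficients. Let $p^*$ be the least number of additional variables in a conic formulation of $\Gamma$, and let $k,n\ge2$.

- For the terms
$$S_j=\{x\in[0,1]^n\mid x_{2i-1}^2+j\,x_{2i}^2\le1,\ i=1,\dots,\lfloor n/2\rfloor\}, \tag{2}$$
we have $p^*\ge(k-1)\lfloor n/2\rfloor/8$. Thus the order $kn$ of the classical formulation is optimal. The same argument determines $p^*$ within a factor of 16 for *every* disjunction of Cartesian products of ellipses (Theorem 3).
- For $n=2m$ and terms given by $m$ delay constraints with sufficiently many algebraically independent coefficients, $p^*=(k-1)m$ exactly (Theorem 4).
- For terms with smooth boundaries of positive curvature, $p^*=0$ if and only if the terms are homothetic (Theorem 2). For such terms, this settles the question of [3] within the class of conic formulations.

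All three results rest on one property of neighboring faces, Lemma 1.

*Paper Organization.* Section 2 discusses earlier work, defines conic formulations and proves Lemma 1. Section 3 treats formulations in the original space. Sections 4 and 5 count additional variables for quadratic and for delay constraints. Section 6 lists what remains open.

## 2. Formulations of a disjunction

### 2.1. The disjunctive approach and earlier bounds

The cone generated by $\Gamma$ is

$$K=\Big\{(x,z)\ \Big|\ z\ge0,\ x\in\sum_j z_jS_j\Big\}.$$

For compact terms, the classical formulation reads as follows.

**Theorem 1 ([2,5])** *The set $\Gamma$ is the projection onto $(x,z)$ of the system*
$$x=\sum_j x^j,\qquad x^j\in z_jS_j,\qquad z\ge0,\qquad \sum_j z_j=1 .$$

Eliminating $x^k$ leaves $(k-1)n$ additional variables. None is needed for a convex set against a point [11], for an isotone (coordinatewise monotone) constraint against a box [13], or for two isotone constraints of opposite monotonicity [3]. Vielma [22] unifies and extends these cases, and discusses algebraic obstacles to such descriptions. One of his basic cases is that of *homothetic* terms $S_j=a_j+r_jS$, $r_j>0$, where the copies are replaced by

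$$x-\sum_j z_ja_j\in\Big(\sum_j r_jz_j\Big)S. \tag{3}$$

For recent polyhedral cases see [17].

The closest lower bound is due to Conforti, Di Summa and Faenza [6]. They construct two polytopes whose convex hull needs $\Omega(n)$ additional variables in every linear formulation of polynomial size.

For nonlinear sets, the bounds in [7,10] concern the total order of the matrices, and those in [1,20] the size of the individual cones. Rigid convexity [12] can exclude a linear matrix inequality (LMI) without additional variables, and Nash et al. [16] determine when the convex hull of two circles in $\mathbb R^3$ has such a description. We know of no earlier lower bound of order $kn$ on the number of variables in formulations of unrestricted size.

### 2.2. Conic formulations

Some restriction on the type of constraints is unavoidable, because $\Gamma$ is described by the single convex inequality $\operatorname{dist}((x,z),\Gamma)\le0$.

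**Definition 1** *A closed convex cone is* admissible *if*

*(a) it is the cone of positive semidefinite matrices of some order, or*

*(b) modulo its lineality space, all but countably many of its faces have dimension at most one.*

*A* conic formulation *of $\Gamma$ with $p$ additional variables is a finite system $A_l(x,z,y)\in C_l$, with $y\in\mathbb R^p$, $A_l$ affine and $C_l$ admissible, whose solution set projects onto $\Gamma$.*

Type (b) includes polyhedral cones and the cone over any strictly convex body, in particular second-order cones. It also includes every three-dimensional cone, such as the exponential and power cones, because a planar convex set has countably many edges.

**Observation 1** *If $g$ is a convex polynomial and $P=\{x\mid g(x)\le0\}\neq\emptyset$, then the closed cone over $P\times\{1\}$ is of type (b). Hence convex polynomial inequalities and their closed perspectives are allowed.*

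Indeed, $g$ vanishes on any segment in a proper face of $P$, hence on the line through it. So proper faces of $P$ are points modulo lineality. Along a recession direction of $P$, the polynomial $g$ is affine with nonpositive slope. The directions in which $g$ is affine form a subspace on which the slope is linear, so the recession cone is at most a ray modulo lineality.

If the terms are themselves described by admissible constraints in $x$, then Theorem 1 gives a conic formulation, and $p^*\le(k-1)n$.

It is convenient to homogenize. A *lift* of $K$ of dimension $d$ is a cone

$$Q=\{v\in\mathbb R^d\mid A_lv\in C_l\ \text{ for all } l\} \tag{4}$$

with non-empty interior, together with a linear map $\pi$ such that $\pi(Q)=K$. Here the finitely many maps $A_l$ are linear and the cones $C_l$ are admissible.

**Observation 2** *A conic formulation with $p$ additional variables gives a lift of $K$ of dimension at most $n+k+p$.*

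To see this, multiply all constant terms by $\sum_jz_j$ and add $\sum_j z_j\ge0$. The solutions with $\sum_jz_j>0$ are the positive multiples of the original solutions. Those with $\sum_jz_j=0$ are recession directions of the original system, so they have $(x,z)=0$ because $\Gamma$ is bounded. Finally, restrict to the linear span of the solution set.

### 2.3. A property of neighboring faces

Let $Q$ be as in (4), and let $\lambda_c$, $c\in I\subset\mathbb R$, be linear functionals that are nonnegative on $Q$. We write

$$G_c=\{v\in Q\mid\lambda_c(v)=0\},$$

and we denote by $N_c$ the space of linear functionals vanishing on $G_c$. Thus $\lambda_c\in N_c$ and $\dim G_c=d-\dim N_c$.

**Lemma 1** *For every set $I$ there is a countable $B\subset I$ with the following property. For each $c\in I$ there are sequences $b_s\in B$ and $w_s\in N_c\cap N_{b_s}$ such that $b_s\to c$ and $w_s\to\lambda_c$.*

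*Proof.* We start with the duality step of [10]. Replace $C_l$ by its smallest face containing $A_l(Q)$, and its ambient space by the span of that face modulo lineality. The new cones are admissible, pointed and full-dimensional, and $A_l$ maps the interior of $Q$ into the interior of $C_l$. By conic duality [19, §16],

$$\lambda_c=\sum_l\mu_{l,c}\circ A_l,\qquad\mu_{l,c}\in C_l^* .$$

Consequently, $A_l(G_c)$ lies in the face $F_{l,c}=C_l\cap\ker\mu_{l,c}$.

For a cone of type (b), give all rays one common label and every other face its own label. Associate with $c$ the tuple consisting of $c$, the functionals $\mu_{l,c}$, and the labels of the faces $F_{l,c}$ in cones of type (b). With the discrete metric on the countably many labels, these tuples lie in a separable metric space. Choose a countable $B\subset I$ whose tuples are dense among those of $I$.

Fix $c$, and let $b$ run through a sequence in $B$ whose tuples converge to that of $c$. We may assume that the labels agree. It suffices to find functionals $\omega_l$ that vanish on $F_{l,c}\cup F_{l,b}$ and tend to $\mu_{l,c}$, since then we can take $w=\sum_l\omega_l\circ A_l$. Drop the index $l$.

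In type (a), identify $\mu_c,\mu_b$ with positive semidefinite matrices $U_c,U_b$, and set

$$\omega(X)=\operatorname{tr}\big(U_c^{1/2}XU_b^{1/2}\big).$$

On $F_c$ we have $U_c^{1/2}X=0$, and on $F_b$ we have $XU_b^{1/2}=0$. Continuity of the square root gives $\omega\to\mu_c$.

In type (b), take $\omega=\mu_c$ if $F_b=F_c$. Otherwise both faces are rays. Fix $\rho$ in the interior of $C^*$, and let $g_c,g_b$ be their generators with $\rho(g_c)=\rho(g_b)=1$. Since $\mu_c(g_b),\mu_b(g_c)\ge0$, there is an $\alpha\in[0,1]$ with

$$\alpha\mu_c(g_b)=(1-\alpha)\mu_b(g_c)=:\varepsilon .$$

Then $\omega=\alpha\mu_c+(1-\alpha)\mu_b-\varepsilon\rho$ vanishes at $g_c$ and $g_b$. The set $\{g\in C\mid\rho(g)=1\}$ is compact, so $0\le\varepsilon\le(\mu_c-\mu_b)(g_b)\to0$. Hence $\omega\to\mu_c$. □

The cone $K$ need not have the property in Lemma 1. When it does not, the additional variables have to restore it.

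## 3. Working without additional variables: smooth terms

We first show that, for smooth and positively curved terms, (3) covers every case in which the original space suffices.

**Theorem 2** *Let $n\ge2$, and let $S_1,\dots,S_k$ be convex bodies with $C^\infty$ boundaries of positive Gaussian curvature. Then $p^*=0$ if and only if $S_1,\dots,S_k$ are homothetic.*

*Proof.* For homothetic terms, (3) is an admissible constraint because $S$ is strictly convex.

Conversely, let $p^*=0$, so that $K$ itself has the form (4). It suffices to compare $S_1$ and $S_2$. After a translation, $0\in\operatorname{int}S_1$.

Let $h_j$ be the support function of $S_j$. For a unit vector $u$, let $x_j(u)=\nabla h_j(u)$ be the point of $S_j$ with outer normal $u$. The derivative $H_j(u)$ of $x_j$ is a positive definite symmetric operator on $u^\perp$. By an *eigenvalue at $u$* we mean an eigenvalue of $H_1(u)^{-1}H_2(u)$. This operator is diagonalizable with positive eigenvalues.

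*Step 1: a simple eigenvalue $\kappa$ is constant along its own eigendirection.* Locally, $\kappa$ is smooth and has a smooth unit eigenvector field. Let $u(c)$ be an integral curve of this field, and put $y_j(c)=x_j(u(c))$. Then $y_2'=\kappa y_1'$. Differentiating $u\cdot y_1'=0$ gives

$$u\cdot y_1''=-u'\cdot H_1u'<0. \tag{5}$$

Suppose that $\kappa'\neq0$ on an open interval $I$. Apply Lemma 1 to $Q=K$ and

$$\lambda_c(x,z)=\sum_jh_j(u(c))z_j-u(c)\cdot x,$$

and choose $c\in I\setminus B$, so that $b_s\ne c$. Let $-a_s$ be the coefficient vector of $x$ in $w_s$. Then $a_s\to u(c)$.

The functional $w_s$ vanishes at $(y_j(c),e_j)$ and $(y_j(b_s),e_j)$ for $j=1,2$. Therefore $\phi_s=a_s\cdot y_1'$ satisfies

$$\int_c^{b_s}\phi_s=0,\qquad\int_c^{b_s}\kappa\,\phi_s=0 .$$

By (5), for large $s$ the function $\phi_s$ is strictly decreasing between $c$ and $b_s$. It thus changes sign at a single point $c_s$. Since $\kappa$ is strictly monotone, $(\kappa-\kappa(c_s))\phi_s$ has a constant strict sign away from $c_s$. Its integral is zero, a contradiction.

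*Step 2: at each $u$ all eigenvalues coincide.* There is nothing to prove for $n=2$, so let $n\ge3$. Define

$$\Psi:\mathbb S^{n-1}\times\mathbb R\to\mathbb R^n,\qquad\Psi(u,\tau)=x_2(u)-\tau x_1(u).$$

Since $u\cdot x_1(u)>0$, the map $\Psi$ is proper, and its corank at $(u,\tau)$ is the multiplicity of $\tau$ as an eigenvalue at $u$. In particular, its set $\Delta$ of critical values is closed.

We use the following form of Sard's theorem [8, 3.4.3]: a $C^\infty$ map sends the points where its rank is at most $n-2$ to a set of zero $(n-1)$-dimensional Hausdorff measure. This covers the points of corank at least two. The points of corank one locally form a graph $\tau=\kappa(u)$. By Step 1, the derivative of $u\mapsto\Psi(u,\kappa(u))$ vanishes in the eigendirection, so this map also has rank at most $n-2$.

Hence $\Delta$ has zero $(n-1)$-dimensional measure. Almost every ray from a point outside $\Delta$ therefore misses $\Delta$, and so $\mathbb R^n\setminus\Delta$ is connected.

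Call a regular point $(u,\tau)$ *intermediate* if there are eigenvalues at $u$ on both sides of $\tau$. These points form an open and closed subset of the regular points. By properness, the number of intermediate preimages is locally constant on $\mathbb R^n\setminus\Delta$, hence constant. The intermediate points have a bounded image, so this number is zero.

If some $u$ had two distinct eigenvalues, the intermediate points would have a non-empty open image. That image would meet $\mathbb R^n\setminus\Delta$, a contradiction.

*Step 3.* We now have $dx_2=\kappa\,dx_1$ for a smooth function $\kappa$ on the sphere. For $n=2$, it is constant by Step 1. For $n\ge3$, exterior differentiation gives $d\kappa\wedge dx_1=0$, and $dx_1$ has rank at least two, so again $\kappa$ is constant. Thus $x_2-\kappa x_1$ is a constant vector $a$, and $S_2=a+\kappa S_1$. □

When $S_1$ is a ball, Step 1 is the classical Dupin condition. Step 2 adapts the counting of normals from the theory of taut hypersurfaces, see [4].

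## 4. Counting additional variables: quadratic terms

From now on $n=2m$ unless stated otherwise, and the terms are products

$$S_j=E_{1j}\times\dots\times E_{mj}$$

of planar convex bodies. We refer to $E_{i1},\dots,E_{ik}$ as the $i$-th *block*.

**Theorem 3** *Let all $E_{ij}$ be solid ellipses, and let $k_i$ be the number of homothety classes in the $i$-th block. Then*
$$\frac18\sum_{i=1}^m(k_i-1)\ \le\ p^*\ \le\ 2\sum_{i=1}^m(k_i-1).$$

The proof needs two lemmas, which do not depend on the sets being ellipses.

### 4.1. Adding up the blocks

Let $K_i\subset\mathbb R^{2+k}$ be the cone $K$ of the planar disjunction given by block $i$. On this cone we use the nonnegative functionals

$$\lambda_c(x,z)=\sum_jh_j(c)z_j-cx_1-x_2,\qquad h_j(c)=\max_{x\in E_{ij}}(cx_1+x_2). \tag{6}$$

Given a lift of $K_i$, we also write $\lambda_c$ for $\lambda_c\circ\pi$, and we define $G_c$ and $N_c$ as in Section 2.3.

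**Lemma 2** *Let $d_0\le\infty$. Assume that, for each $i$, every lift of $K_i$ of dimension less than $d_0$ has $\dim N_c\ge\nu_i$ for some $c$. Then every lift of $K$ of dimension less than $d_0$ has dimension at least $k+\sum_i\nu_i$.*

*Proof.* We use induction on $m$. For $m=0$ we have $K=\mathbb R_+^k$, and the claim is clear.

Let $Q$ be a lift of $K$ of dimension $d<d_0$. By forgetting the first $m-1$ blocks, we can regard $Q$ as a lift of $K_m$. Choose $c$ with $\dim N_c\ge\nu_m$, and let $\xi_j\in E_{mj}$ attain the maximum in (6).

Let $K'$ be the cone of the first $m-1$ blocks. Appending $\sum_jz_j\xi_j$ to any point of $K'$ gives a point of $K$ at which $\lambda_c$ vanishes. Hence forgetting block $m$ maps $G_c$ onto $K'$. The face $G_c$ is obtained from $Q$ by one linear equation, so within its span it is a lift of $K'$. Its dimension is at most $d-\nu_m$, and the claim follows. □

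### 4.2. A bound for a single block

Lemma 1 forces the spaces $N_c$ to meet each other. Families of pairwise incident subspaces are a classical subject [15]; the simplest fact is that pairwise incident lines are coplanar or concurrent. We prove a statement of this kind and apply it to $r$-th powers. Counting independent monomials in this way is an idea from arithmetic complexity [18,21].

**Lemma 3** *In the setting of Section 2.3, let $I$ be an open interval, let $\lambda_c$ be analytic in $c$, and assume that $\dim N_c\le\nu$ for all $c\in I$. Let $D(r)$ be the dimension of the space of functions of $c$ spanned by the products of $r$ coordinates of $\lambda_c$. Then, for all $r\ge1$,*
$$D(r)\le\frac{\nu_r(\nu_r+1)}2,\qquad\text{where }\ \nu_r=\binom{\nu+r-1}{r}.$$

*Proof.* Let $P_c$ be the space of forms of degree $r$ on $\mathbb R^d$ spanned by the products of $r$ elements of $N_c$. Then $\dim P_c\le\nu_r$ and $\lambda_c^r\in P_c$.

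The forms $\lambda_c^r$, $c\in I$, span a space of dimension $D(r)$. By analyticity, any uncountable set of parameters gives the same span. It therefore suffices to find a subspace of dimension at most $\nu_r(\nu_r+1)/2$ that contains $\lambda_c^r$ for uncountably many $c$.

Starting from $W_0=\{0\}$ and $I_0=I$, we construct subspaces $W_i$ and uncountable sets $I_i\subset I$ such that

$$\dim W_i\le\sum_{a=0}^{i-1}(\nu_r-a),\qquad\dim\frac{P_c+W_i}{W_i}\le\nu_r-i\quad(c\in I_i). \tag{7}$$

We stop when $\lambda_c^r\in W_i$ for uncountably many $c\in I_i$. By (7), this happens for some $i\le\nu_r$, and then $W_i$ is the required subspace.

If we have not stopped, apply Lemma 1 to the index set $I_i$. The subspace $W_i$ is closed. Hence, for each $c\in I_i$ with $\lambda_c^r\notin W_i$, there are $b\in B$ and $w\in N_c\cap N_b$ with $w^r\notin W_i$. Since $B$ is countable, a single $b$ serves an uncountable set $I_{i+1}$ of these $c$.

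Put $W_{i+1}=W_i+P_b$. The dimension grows by at most $\nu_r-i$, because $b\in I_i$. For each $c\in I_{i+1}$, the corresponding form $w^r$ lies in $P_c\cap W_{i+1}$ but not in $W_i$. So the dimension of the quotient drops by at least one, and (7) holds for $i+1$. □

### 4.3. Ellipses

*Proof of Theorem 3.* For the upper bound, introduce in block $i$ one copy of its two variables per homothety class, and constrain that copy by (3). These are second-order cone constraints, and one copy per block can be eliminated.

For the lower bound, fix a block and any lift of $K_i$. Write $t=k_i$, and let $\nu$ be the maximum of $\dim N_c$ over $c\in(0,1)$.

An ellipse is the image of the unit disk under a map $x\mapsto a+M^{1/2}x$ with $M\succ0$. Its function $h(c)$ in (6) is an affine function plus $\sqrt{q(c)}$, where $q(c)=(c,1)M(c,1)^T$. Two ellipses are homothetic exactly when their polynomials $q$ are proportional. Since $\pi$ is onto, the coordinates of $\lambda_c$ span the same space of functions as

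$$1,\ c,\ \sqrt{q_1(c)},\ \dots,\ \sqrt{q_t(c)},$$

with one polynomial $q_j$ for each class.

Each $q_j$ has two conjugate non-real roots, and different $q_j$ have no root in common. Analytic continuation around a root of $q_j$ changes the sign of $\sqrt{q_j}$ and fixes the other square roots. Hence the products $\prod_{j\in J}\sqrt{q_j}$, $J\subset\{1,\dots,t\}$, are linearly independent over $\mathbb R(c)$. Counting the functions $c^a\prod_{j\in J}\sqrt{q_j}$ with $a+|J|\le r$ gives

$$D(r)\ge\binom tr+2\binom t{r-1}+\binom t{r-2}=\binom{t+2}r .$$

With $r=1$, Lemma 3 yields $t+2\le\nu(\nu+1)/2$. Thus $\nu\ge2$, and $\nu\ge3$ if $t\ge2$.

Next, put $\sigma=\nu-1\ge1$ and $r=2\sigma$. Lemma 3 and Vandermonde's identity give

$$\binom{t+2}{2\sigma}\le\binom{3\sigma}{\sigma}^2<\binom{6\sigma}{2\sigma}.$$

Therefore $t+3\le6\sigma$, that is,

$$\nu\ge2+\frac{t-3}6. \tag{8}$$

Using the case $r=1$ for $t\le9$ and (8) for $t\ge9$, we obtain $\nu\ge2+(t-1)/8$ for all $t$. Lemma 2 with $d_0=\infty$ and Observation 2 now give

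$$2m+k+p^*\ge k+\sum_{i=1}^m\Big(2+\frac{k_i-1}8\Big),$$

which is the claim. □

**Corollary 1** *For all $k,n\ge2$, the disjunction with terms (2) satisfies*
$$\frac{(k-1)\lfloor n/2\rfloor}8\le p^*\le(k-1)n .$$

*Proof.* The upper bound is Theorem 1. For odd $n$, fixing $x_n=0$ reduces the lower bound to dimension $n-1$. For even $n$, the proof above used only the functions $h_j$ on $(0,1)$. Here $h_j(c)=\sqrt{c^2+1/j}$ in every block, so the proof applies with $k_i=k$. □

**Corollary 2** *Any $k$ pairwise non-homothetic full-dimensional ellipsoids in $\mathbb R^n$, $n\ge2$, satisfy $p^*\ge(k+9)/6-n$. In every fixed dimension, they therefore need $\Theta(k)$ additional variables.*

*Proof.* Their projections onto a generic plane are pairwise non-homothetic ellipses, and a lift of $K$ is also a lift of the cone of these ellipses. By (8), Lemma 2 and Observation 2, we get $n+k+p^*\ge k+(k+9)/6$. □

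## 5. Counting additional variables: delay constraints

The positive result of [13] was motivated by delay-constrained routing, whose constraints involve sums of functions $\theta/(a-x)$. For terms of this kind we can determine $p^*$ exactly.

Let $k\ge2$, $m\ge1$ and $R\ge9k^4m^2$. For coefficients $\theta_{ja}\in(1,3/2)$, define

$$f_j(x)=\sum_{a=2}^{R+1}\frac{\theta_{ja}}{a-x}.$$

Fix $T>\max_jf_j(1)$, and let

$$S_j=\{(x,t)\in[0,1]^m\times\mathbb R^m\mid f_j(x_i)\le t_i\le T,\ i=1,\dots,m\}.$$

**Theorem 4** *If the $\theta_{ja}$ are algebraically independent over $\mathbb Q$, as is the case for almost all choices, then $p^*=(k-1)m$.*

Transcendence degree was used in [9] to bound the size of linear formulations of polygons. Here we use it to construct derivations, that is, additive maps $\partial$ of a field to itself that satisfy the product rule. We need two standard facts [14, Ch. VIII, §5]. In characteristic zero, a derivation extends to every larger field. When a transcendental element is adjoined, its derivative can be prescribed.

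*Proof.* For the upper bound, write $x_i=\sum_jx_i^j$ with $0\le x_i^j\le z_j$ and $\sum_j z_j=1$, and impose

$$\sum_{j,a}\frac{\theta_{ja}z_j^2}{az_j-x_i^j}\le t_i\le T,$$

where summands with $z_j=0$ are zero. The left-hand side is $\sum_jz_jf_j(x_i^j/z_j)$, so this system projects onto $\Gamma$. By a Schur complement, the left inequality is an LMI. Its matrix is an arrow matrix with corner $t_i$, border entries $z_j$ and diagonal entries $(az_j-x_i^j)/\theta_{ja}$. Eliminating the $x_i^k$ leaves $(k-1)m$ additional variables.

For the lower bound, we prove the following claim.

*Every lift of a single block of dimension $d<3km$ has $\dim N_c\ge k+1$ for some $c$.*

This suffices. A formulation with $p<(k-1)m$ would give a lift of $K$ of dimension less than $k+(k+1)m\le3km$, contradicting Lemma 2.

We use (6) with $-t$ as the second coordinate, and we let $I=(1,5/4)$. Since $f_j'(0)<1$ and $f_j'(1)>5/4$, each $c\in I$ determines a unique $\xi_j\in(0,1)$ with $f_j'(\xi_j)=c$. Then

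$$\lambda_c=t-cx+\sum_jh_j(c)z_j,\qquad h_j(c)=c\,\xi_j-f_j(\xi_j).$$

Choose coordinates on $\mathbb R^d$ such that $\pi$ is the projection onto the first $k+2$ of them, and identify functionals with their coefficient vectors. Suppose that $\dim N_c\le k$ for all $c\in I$.

*Step 1: a limit subspace.* Take $B$ from Lemma 1, and fix a basis of each $N_b$, $b\in B$. Let $\mathbb F\subset\mathbb R$ be the countable field generated by the entries of these bases and by all $\theta_{ja}$. Choose $c\in I$ transcendental over $\mathbb F$, and take $b_s$ and $w_s$ from Lemma 1.

After passing to a subsequence, all $w_s$ are nonzero, and the spaces $N_c+N_{b_s}$ have constant dimension and converge to a subspace $M\supset N_c$. Since $N_c\cap N_{b_s}\ne\{0\}$,

$$\dim M\le\dim N_c+k-1. \tag{9}$$

For each $j$, the face $G_c$ contains a point with $z=e_j$. Thus the functionals $z_1,\dots,z_k$ are linearly independent modulo $N_c$. We will show that they all lie in $M$, contradicting (9).

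*Step 2: reduction to finitely many indices.* The linear maps $\varphi:N_c\to\mathbb R^d/N_c$ form a space of dimension at most $kd$. For each $s$, the condition

$$\varphi(w_s)\in(N_c+N_{b_s})/N_c \tag{10}$$

defines a subspace of it. So there is a set $L$ of at most $kd$ indices such that (10) for $s\in L$ implies (10) for all $s$. Passing to the limit, it then also implies $\varphi(\lambda_c)\in M/N_c$.

*Step 3: differentiating the data of one term.* Fix $j$. Let $\mathbb E\subset\mathbb F$ be generated by the entries of the bases of $N_{b_s}$, $s\in L$, and by the $\theta_{j'a}$ with $j'\ne j$. Its transcendence degree is at most

$$(kd)^2+(k-1)R<kR .$$

Hence some $\theta_{ja}$ is transcendental over $\mathbb E$. Choose a derivation $\partial$ of $\mathbb F$ that vanishes on $\mathbb E$ but not at this coefficient. Extend it to $\mathbb F(c)$ with $\partial c=0$, and then to $\mathbb R$. We apply $\partial$ to vectors coordinatewise.

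For $w\in N_c$, put $\varphi(w)=\partial w+N_c$. This map is $\mathbb R$-linear, because $\partial(\alpha w)=\alpha\,\partial w+(\partial\alpha)w$. In particular $\varphi$ is continuous, although $\partial$ is not.

For $s\in L$, the space $N_{b_s}$ has a basis annihilated by $\partial$, so $\partial w_s\in N_{b_s}$. Thus $\varphi$ satisfies (10) for $s\in L$, and Step 2 gives $\partial\lambda_c\in M$.

It remains to compute $\partial\lambda_c$. The coefficients of $x$, of $t$ and of the remaining $d-k-2$ coordinates have derivative zero. For each term $j'$,

$$\partial h_{j'}(c)=\big(c-f_{j'}'(\xi_{j'})\big)\partial\xi_{j'}-\sum_a\frac{\partial\theta_{j'a}}{a-\xi_{j'}}=-\sum_a\frac{\partial\theta_{j'a}}{a-\xi_{j'}} .$$

For $j'\ne j$ this is zero. For $j'=j$ it is the value at $\xi_j$ of a nonzero rational function with coefficients in $\mathbb F$. The number $\xi_j$ is transcendental over $\mathbb F$, because $c=f_j'(\xi_j)$ is. So this value is nonzero.

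Hence $\partial\lambda_c$ is a nonzero multiple of $z_j$, and $z_j\in M$. Since $j$ was arbitrary, the claim follows. □

**Observation 3** *Each term in Theorem 4 is a box intersected with the single isotone constraint $\max_i\,(f_j(x_i)-t_i)\le0$, and all terms have the same monotonicity pattern. For two terms with opposite patterns, no additional variable is needed [3, Corollary 2]. Theorem 4 with $k=2$ shows that equal patterns can force $n/2$ of them.*

## 6. Conclusions

We have studied how far the variable copies of disjunctive programming can be removed from an exact conic formulation when the number of constraints is unlimited. For smooth, positively curved terms, they can all be removed only in the homothetic case. For compact terms described by admissible constraints, and all $k,n\ge2$, the worst-case number of additional variables lies between $(k-1)\lfloor n/2\rfloor$ and $(k-1)n$. The order $kn$ is already forced by convex quadratic constraints with small integer coefficients.

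The factor of about two in the worst case remains open, as does the exact value of $p^*$ for ellipses. Our bounds do not apply to approximate formulations, since $\Gamma$ can be approximated by polytopes in the original space. Finally, the proofs use the constraints only through Lemma 1 and closure under linear sections. It would be interesting to know whether Lemma 1 also holds for systems that involve general hyperbolicity cones.
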